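\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Sample-Space Tradeoff for Estimating the R\'enyi Entropy\\ of Low-Rank Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The samplizer of Wang and Zhang yields an estimator for the R\'enyi entropy $S_\alpha(\rho)$, $\alpha>1$, of an $N$-dimensional quantum state of rank $r$ from $\widetilde O(r^{4-2/\alpha})$ samples. It reads the samples one at a time and keeps only $\polylog(N)$ qubits. With unlimited memory, $O(r^2)$ samples are enough. We study how much of this gap is forced by memory. For constant $\alpha\in(1,\infty]$ and constant additive error, we prove the following.
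\begin{itemize}
\item If $N\ge r^9$, every one-pass estimator with $n$ samples and $s$ qubits of memory (classical bits included) satisfies $ns=\Omega(r^{3-3/\alpha})$.
\item For every $K\ge1$, there is a one-pass estimator with $O(K\log N)$ qubits of memory and $\widetilde O(r^2+r^{3-3/\alpha}/K)$ samples.
\end{itemize}
Combined with known bounds for unlimited memory, this determines the sample complexity as $r^2+r^{3-3/\alpha}/s$ up to $\polylog(N)$ factors, for non-integer $\alpha$ and for $\alpha=\infty$, when the error is a small constant, $N\ge r^9$, and $s$ is at least a constant multiple of $\log N$. In this regime, small memory has a polynomial cost exactly when $\alpha>3$, and min-entropy estimation in logarithmic space is cubic in the rank. For $N=r$ we prove a weaker lower bound, which in polylogarithmic space is still superquadratic for $\alpha>5$.

The main ingredient is a quantum version of the needle problem: in dimension polynomial in $1/\theta$, detecting an eigenvalue of order $\theta$ requires $ns=\Omega(\theta^{-3})$.
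\end{abstract}

\section{Introduction}

The R\'enyi entropies
\[
S_\alpha(\rho)=\frac{1}{1-\alpha}\ln\tr(\rho^\alpha),\qquad S_\infty(\rho)=-\ln\norm{\rho},
\]
describe how widely the spectrum of a quantum state is spread. Their sample complexity is now well understood when all samples can be measured jointly. In dimension $N$ and at small constant error, it is $\widetilde\Theta(N^2)$ for non-integer $\alpha>1$ \cite{AISW20,Wan26a,CW26} and $\Theta(N^2)$ for $\alpha=\infty$ \cite{OW17,Wan26b}. The estimators behind these bounds use a quantum memory of size polynomial in $N$.

Wang and Zhang \cite{WZ25} introduced the \emph{samplizer}, which replaces queries to a block-encoding of $\rho$ with samples of $\rho$. For a state of rank $r$ and finite $\alpha>1$, it gave them an estimator with sample and time complexity $\widetilde O(r^{4-2/\alpha})$. They asked whether this tradeoff between samples and time can be improved, or whether a lower bound can be proved.

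Their estimator saves a second resource. The samplizer is built from density matrix exponentiation \cite{LMR14,KLL17}, where a sample takes part in one partial swap and is then discarded. Samplizing a circuit on $\polylog(N)$ qubits therefore gives a streaming algorithm on $\polylog(N)$ qubits. This leads to the following question.
\[
\textit{How far can the exponent $4-2/\alpha$ be lowered while the memory stays small?}
\]

\subsection{Main results}

For $\alpha\ge3$ and low-rank states, the answer is $3-3/\alpha$. An estimator is \emph{one-pass with space $s$} if it receives samples one by one and retains at most $s$ qubits between samples, with classical bits counted as qubits. Its computation is otherwise unrestricted (Definition~\ref{def:model}). Estimators must succeed with probability at least $2/3$. The order $\alpha$ and the additive error $\varepsilon$ are constants, $1/\infty=0$, and $\widetilde O$ hides factors polylogarithmic in $r$. Table~\ref{tab} compares the bounds.

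\begin{table}[ht]
\centering
\caption{Samples needed to estimate $S_\alpha$ for rank-$r$ states in dimension $N$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
& Reference & Space & Samples & Conditions\\
\midrule
Upper & \cite{WZ25} & $\polylog(N)$ & $\widetilde O(r^{4-2/\alpha})$ & $1<\alpha<\infty$\\
bounds & Theorem~\ref{thm:upper} & $O(K\log N)$ & $\widetilde O(r^2+r^{3-3/\alpha}/K)$ & $1<\alpha\le\infty$\\
\midrule
Lower & \cite{Wan26a,Wan26b} & any & $\widetilde\Omega(r^2)$ & non-integer $\alpha>1$, or $\infty$\\
bounds & Theorem~\ref{thm:lower} & $s$ & $\Omega(r^{3-3/\alpha}/s)$ & $1<\alpha\le\infty$, $N\ge r^9$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Lower bound}

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(1,\infty]$ and $\varepsilon>0$, and let $r$ be sufficiently large. Suppose that a one-pass estimator with $n$ samples and space $s$ estimates $S_\alpha(\rho)$ within $\varepsilon$ for every $N$-dimensional state $\rho$ of rank $r$.
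\begin{enumerate}
\item If $N\ge r^9$, then $ns=\Omega(r^{3-3/\alpha})$.
\item If $N\ge r$ and $s\le r^{1-1/\alpha}$, then $n=\Omega\big(r^{\frac52(1-1/\alpha)}/\sqrt s\big)$.
\end{enumerate}
\end{theorem}

We know of no earlier superquadratic lower bound for these entropies against estimators that can hold several samples coherently throughout the stream. Theorem~\ref{thm:lower} applies to any estimator that samplizes circuits of polylogarithmic width and combines their outcomes in polylogarithmic space. So neither better polynomials nor better query algorithms of that width can bring the exponent of \cite{WZ25} below $3-3/\alpha$.

\subsubsection{Matching estimator}

\begin{theorem}\label{thm:upper}
Fix $\alpha\in(1,\infty]$ and $\varepsilon>0$. For every integer $K\ge1$, there is a one-pass estimator with space $O(K\log N)$ that estimates $S_\alpha(\rho)$ within $\varepsilon$, for every $N$-dimensional state of rank at most $r$, from $\widetilde O(r^2+r^{3-3/\alpha}/K)$ samples.
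\end{theorem}

The case $K=1$ already improves the exponent of \cite{WZ25} for every $\alpha>1$. The lower bounds of \cite{Wan26a,Wan26b}, applied inside an $r$-dimensional subspace, account for the term $r^2$. We obtain the whole tradeoff.

\begin{corollary}
Let $\alpha>1$ be a non-integer or $\infty$, let $\varepsilon$ be a sufficiently small constant, and let $N\ge r^9$ and $s\ge C\log N$ for a sufficiently large constant $C$. Up to $\polylog(N)$ factors, the one-pass sample complexity of estimating $S_\alpha$ in space $s$ on states of rank at most $r$ is
\[
r^2+\frac{r^{3-3/\alpha}}{s}.
\]
The same holds for integer $\alpha\ge3$ as long as $s\le r^{1-3/\alpha}\polylog(N)$.
\end{corollary}

\subsection{Techniques}

A single eigenvalue, or \emph{spike}, of size $\theta\approx r^{1/\alpha-1}$ changes $S_\alpha$ by a constant. One can look for it by storing a sample and estimating its eigenvalue, as in quantum principal component analysis \cite{LMR14}. Each attempt costs about $\theta^{-2}$ samples, and the stored sample is the spike with probability about $\theta$. We show that the resulting cost $\theta^{-3}$ cannot be avoided in small space.

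Our hard state is maximally mixed on a random $r$-dimensional subspace, with a spike in a random direction $v$ of that subspace. We cut the stream into blocks of $\Theta(\theta^{-2})$ samples and pass through an intermediate stream in which every block has its own independent spike. Three estimates are needed.

\paragraph{One block reveals little.} Any $s$ qubits computed from a block hold $O(\theta s)$ information about $v$. We write the block exactly as a mixture of highest-weight states indexed by a unitary, no column of which is well aligned with $v$. We then apply an entropy inequality on the unitary group. Its proof adapts the heat-flow method of Carlen, Lieb, and Loss \cite{CLL04} (see also \cite{BCLM11}) to matrix-valued densities.

\paragraph{The next sample is hard to predict.} The information that the memory has about the next sample is $O(\theta^2)$ times its information about $v$. By a chain rule of the kind used for classical streams \cite{DGKR19}, the intermediate stream looks spike-free for $\Omega(\theta^{-3}/s)$ steps.

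\paragraph{Blocks do not add up coherently.} A hybrid argument with Pinsker's inequality loses $\sqrt{\theta s}$ per block, as in Grover search, and gives only the exponent $5/2$. To remove the square root, we use that the rest of the algorithm knows the subspace only through samples. In large dimension, its acceptance operator then has variance $O(s/r)$ as a function of $v$, and the loss per block drops to $O(\theta s)$. We prove this by the trace method and the Christensen--Sinclair theorem \cite{CS87}, a tool also used in quantum query complexity \cite{ABP19}.

\medskip
The estimator refines the procedure of \cite{LMR14} in two ways. Partial swaps leave copies of $\rho$ stationary, so simulation errors cannot inflate the weight of a rare eigenspace. This permits an inverse-logarithmic simulation error where \cite{WZ25} uses an inverse-polynomial one. In addition, up to $1/\norm\rho$ stored samples can be tested against the same stream.

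\subsection{Related work}

Sample-space tradeoffs for classical distributions have been studied for collision probability \cite{CMVW16}, uniformity testing \cite{DGKR19}, and Shannon entropy \cite{ABIS19,LH26}. The classical needle problem asks to detect a symbol of probability $\theta$ in an otherwise uniform stream over a large alphabet. Its tradeoff is $ns=\widetilde\Theta(\theta^{-2})$ \cite{LZ23,BGL24}. Theorem~\ref{thm:spike} shows that an unknown eigenbasis costs a further factor $1/\theta$. A Haar-random spike is also the hard instance in the quadratic lower bound of \cite{Wan26b}.

Quantum learning with bounded quantum memory is studied in \cite{CCHL21,CGY24,AS26}. These works leave classical memory free, and their memory-dependent bounds concern a quantum memory smaller than one sample. We charge for classical memory but allow polynomially many samples to be stored. Limiting the number of samples per joint measurement, as in \cite{WC26}, is a different restriction, since our algorithms may stay coherent for the entire stream.

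\subsection{Discussion}

Several questions remain open.
\begin{enumerate}
\item Our bounds do not match when $N=r$. For the min-entropy in polylogarithmic space, they place the exponent of $N$ between $5/2$ and $3$. What is its value?
\item What is the tradeoff for $0<\alpha<1$, and how does the tradeoff depend on $\varepsilon$?
\item Does the first part of Theorem~\ref{thm:lower} hold when classical memory is free?
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:overview} fixes the model and states the three estimates. They are proved in Sections~\ref{sec:info} and~\ref{sec:tests} and combined in Section~\ref{sec:lower}. Section~\ref{sec:upper} presents the estimator.

\section{Overview}\label{sec:overview}

\subsection{Preliminaries}

\subsubsection{Basic notations}

We write $\norm\cdot$, $\norm\cdot_1$, and $\norm\cdot_2$ for the operator, trace, and Hilbert--Schmidt norms. The relative entropy $D$ and the mutual information $I(\cdot\,;\cdot)$ are in nats. If a register $M$ of $s$ qubits is in state $\sigma_z$ for a random variable $z$, then
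\[
\chi(\sigma):=I(M;z)=\E_z D(\sigma_z\|\E\sigma)\le s.
\]
We use data processing, joint convexity of $D$, and three standard inequalities. For $0\le A\le I$, Pinsker's inequality gives $|\tr A(\sigma-\tau)|\le\sqrt{D(\sigma\|\tau)/2}$. If $S_1,\dots,S_t$ are in a product state, then $\sum_iI(M;S_i)\le I(M;S_1\cdots S_t)$ by strong subadditivity. Finally,
\begin{equation}\label{eq:hellinger}
\norm{\sqrt\sigma-\sqrt\tau}_2^2\le-2\ln\tr(\sqrt\sigma\sqrt\tau)\le D(\sigma\|\tau).
\end{equation}

\subsubsection{One-pass algorithms}

\begin{definition}\label{def:model}
A one-pass algorithm with $n$ samples and space $s\ge1$ has a register $M$ of $s$ qubits in a fixed initial state. At step $t=1,\dots,n$, it applies an arbitrary channel $\Phi_t$ from $M\otimes\C^N$ to $M$, where the second input is a fresh sample. Its output is the outcome of a final measurement of $M$.
\end{definition}

\subsubsection{Schur--Weyl duality}

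We have $(\C^r)^{\otimes t}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$ and $G^{\otimes t}=\bigoplus_\lambda q_\lambda(G)\otimes I$, where $\lambda=(\lambda_1\ge\dots\ge\lambda_r\ge0)$ ranges over partitions of $t$. The unit highest-weight vector $\ket\lambda\in\mathcal Q_\lambda$ satisfies $q_\lambda(R)\ket\lambda=\prod_iR_{ii}^{\lambda_i}\ket\lambda$ for upper triangular $R$. For a unitary $U$, define the state
\[
\Gamma_{\lambda,U}=q_\lambda(U)\ket\lambda\bra\lambda q_\lambda(U)^\dag\otimes\frac{I}{\dim\mathcal P_\lambda}.
\]
These states underlie Keyl's tomography measurement \cite{Key06}. The following facts are standard; see \cite{Key06,OW21}.

\begin{fact}\label{fact:sw}
For Haar-random $U$, the average of $\Gamma_{\lambda,U}$ is maximally mixed on $\mathcal Q_\lambda\otimes\mathcal P_\lambda$. Each of the $t$ marginals of $\Gamma_{\lambda,U}$ equals $U\diag(\lambda/t)U^\dag$. If $\lambda$ is measured on $\rho^{\otimes t}$, its law depends only on the spectrum $p$ of $\rho$. Moreover, $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of $t$ independent letters with law $p$.
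\end{fact}

\subsection{The hard instance and three estimates}

Until the end of Section~\ref{sec:lower}, assume $1/r\le\theta\le1/100$, and set
\[
l=\lfloor1/(4\theta)\rfloor,\qquad m=\lfloor l^2/e^4\rfloor=\Theta(\theta^{-2}).
\]
Let $\Pi$ be a Haar-random projector of rank $r$ on $\C^N$, and let $v$ be a Haar-random unit vector in its range. The two states to be distinguished are
\[
\rho_\Pi=\Pi/r,\qquad \rho_{\Pi,v}=(1-\theta)\Pi/r+\theta vv^\dag.
\]
In the first two estimates $\Pi$ is fixed. We identify its range with $\C^r$ and write $\rho_v$ for $\rho_{\Pi,v}$.

\begin{lemma}[One block]\label{lem:block}
Let $t\le m$, let $\Lambda$ be a channel from $(\C^r)^{\otimes t}$ to $s$ qubits, and let $\sigma_v=\Lambda(\rho_v^{\otimes t})$. Then $\chi(\sigma)\le16\theta s$.
\end{lemma}

\begin{lemma}[Next sample]\label{lem:next}
For any family of states $\sigma_v$ on $M$, the state $\E_v[\sigma_v\otimes\rho_v]$ on $M\otimes S$ satisfies $I(M;S)\le8\theta^2\chi(\sigma)$.
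\end{lemma}

For an operator $0\le A\le I$ on $M\otimes(\C^N)^{\otimes T}$, let $A[\rho]$ be the partial trace of $A(I\otimes\rho^{\otimes T})$ over the $T$ samples. This is the test on $M$ that $A$ performs when it is supplied with samples of $\rho$.

\begin{lemma}[Variance of a test]\label{lem:variance}
Let $M$ have $s$ qubits, and suppose $N\ge r^3s^2T^2$. For any such $A$ and any family of states $\tau_\Pi$ on $M$,
\[
\E_{\Pi,v}\tr\Big(\tau_\Pi\big(A[\rho_{\Pi,v}]-\E_{v'}A[\rho_{\Pi,v'}]\big)^2\Big)\le\frac{60s}{r}.
\]
\end{lemma}

\section{Information about a Spike}\label{sec:info}

\subsection{An entropy inequality on the unitary group}

The next lemma says that a memory correlated with a unitary $U$ knows little about $Uc$ when the direction $c$ is spread out.

\begin{lemma}\label{lem:heat}
Let $U\in\mathrm U(r)$ be Haar-random, and let $M$ be in a state $\sigma(U)$ that depends smoothly on $U$. Let $c\in\C^r$ be a random unit vector independent of $(U,M)$. Then
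\[
I(M;Uc\mid c)\le2\norm{\E cc^\dag}\,\chi(\sigma).
\]
\end{lemma}

\begin{proof}
By mixing in a small multiple of the identity and using continuity, we may assume that $\sigma$ is positive definite. Give the space $\mathfrak u(r)$ of anti-Hermitian matrices the Hilbert--Schmidt inner product. Let $\partial_X\sigma(U)=\frac{d}{du}\sigma(Ue^{uX})|_{u=0}$, and let $\mathcal L=\sum_j\partial_{X_j}^2$ for an orthonormal basis $(X_j)$. The heat flow $\sigma_t=e^{t\mathcal L}\sigma$ commutes with translations and converges uniformly to $\E\sigma$.

For a positive definite state $\tau$ and traceless Hermitian $B$, put
\[
g(\tau,B)=\int_0^\infty\tr\big(B(\tau+u)^{-1}B(\tau+u)^{-1}\big)\,du=\lim_{u\to0}\frac{2D(\tau+uB\|\tau)}{u^2}.
\]
The second expression shows that $g$ is jointly convex. The quadratic form $F_\sigma(X)=\E_Ug(\sigma,\partial_X\sigma)$ is positive semidefinite, and we regard it as an operator on $\mathfrak u(r)$. Integration by parts gives
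\[
\frac{d}{dt}\chi(\sigma_t)=\E\tr\big((\mathcal L\sigma_t)\ln\sigma_t\big)=-\tr F_{\sigma_t},
\qquad\text{so}\qquad
\chi(\sigma)=\int_0^\infty\tr F_{\sigma_t}\,dt.
\]

Fix $c$, and let $\kappa$ be Haar-random in its stabilizer. The state of $M$ given $Uc$ is $\sigma^c(U)=\E_\kappa\sigma(U\kappa)$, and $(\sigma^c)_t=(\sigma_t)^c$. Let $P_c$ be the orthogonal projection of $\mathfrak u(r)$ onto the complement of $\{X:Xc=0\}$. If $Xc=0$, then $\partial_X\sigma^c=0$. For every $X$,
\[
\partial_X\sigma^c(U)=\E_\kappa(\partial_{\kappa^\dag X\kappa}\sigma)(U\kappa),
\]
so joint convexity gives $F_{\sigma^c}(X)\le\E_\kappa F_\sigma(\kappa^\dag X\kappa)$. Conjugation by $\kappa$ is an isometry of the range of $P_c$. Summing over an orthonormal basis of that range gives $\tr F_{\sigma^c}\le\tr(F_\sigma P_c)$.

With $Q=I-cc^\dag$, we have $P_cX=X-QXQ=Xcc^\dag+cc^\dag XQ$. Hence
\[
\E_c\norm{P_cX}_2^2\le2\,\E_c\norm{Xc}^2\le2\norm{\E cc^\dag}\norm X_2^2 .
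\]
It follows that $\E_c\tr F_{\sigma^c}\le2\norm{\E cc^\dag}\tr F_\sigma$. Apply this to each $\sigma_t$ and integrate over $t$.
\end{proof}

\subsection{One block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $\lambda$ be the partition measured on $\rho_v^{\otimes t}$. It is independent of $v$.

\emph{Step 1: the first row is short.} The spectrum $p$ of $\rho_v$ satisfies $p_i\le2\theta$, so $lp_i\le1/2$. A given subsequence of length $l$ is weakly increasing with probability $h=\sum_{i_1\le\dots\le i_l}p_{i_1}\cdots p_{i_l}$, and $l^lh\le\prod_i(1-lp_i)^{-1}\le e^{2l}$. By Fact~\ref{fact:sw},
\begin{equation}\label{eq:tail}
\Pr[\lambda_1\ge l]\le\binom tl h\le\Big(\frac{e^3t}{l^2}\Big)^l\le e^{-l}\le4\theta.
\end{equation}

\emph{Step 2: a mixture of highest-weight states.} We have $\rho_v\propto G=I+\gamma vv^\dag$, where $\gamma=\theta r/(1-\theta)\le2\theta r$. For a unitary $V$, write $G^{1/2}V=UR$, with $U$ unitary and $R$ upper triangular with positive diagonal. For Haar-random $V$,
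\[
q_\lambda(G)\propto\E_V\big[q_\lambda(G^{1/2}V)\ket\lambda\bra\lambda q_\lambda(G^{1/2}V)^\dag\big]
=\E_V\Big[\prod_iR_{ii}^{2\lambda_i}\;q_\lambda(U)\ket\lambda\bra\lambda q_\lambda(U)^\dag\Big].
\]
Given $v$ and $\lambda$, draw $V$ with density proportional to $\prod_iR_{ii}^{2\lambda_i}$, and let $U$ be as above. Then $\E[\Gamma_{\lambda,U}\mid v]=\rho_v^{\otimes t}$. We may therefore take the state of $M$ to be $\Lambda(\Gamma_{\lambda,U})$.

Given $\lambda$, the law of $(v,U)$ is invariant under multiplying both on the left by a fixed unitary. Thus $U$ is Haar-random and independent of $c=U^\dag v$. In particular, $v=Uc$ is independent of $(\lambda,c)$, and so
\begin{equation}\label{eq:cond}
\chi(\sigma)=I(M;v)\le I(M;Uc\mid c,\lambda).
\end{equation}
Multiplying $V$ on the right by a diagonal unitary preserves its density and multiplies $U$ by the same matrix. Hence $\E[cc^\dag\mid\lambda]$ is diagonal.

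\emph{Step 3: the vector $c$ is spread out.} Let $b=V^\dag v$, $y_i=|b_i|^2$, and $Y_i=y_1+\dots+y_i$. Since $R^\dag R=I+\gamma bb^\dag$, its leading principal minors are
\[
d_i=R_{11}^2\cdots R_{ii}^2=1+\gamma Y_i,\qquad d_0=1.
\]
Also $R^\dag c=\sqrt{1+\gamma}\,b$. As $R^\dag$ is lower triangular, this equation restricts to the first $i$ coordinates and gives $|c_1|^2+\dots+|c_i|^2=(1+\gamma)Y_i/d_i$. Taking differences,
\[
|c_i|^2=\frac{(1+\gamma)y_i}{d_id_{i-1}}\le(1+\gamma)y_i.
\]

Given $\lambda$, the vector $y$ has density proportional to $e^{\varphi(y)}$ on the simplex, where $\varphi=\sum_i(\lambda_i-\lambda_{i+1})\ln d_i$ and $\lambda_{r+1}=0$. Every partial derivative of $\varphi$ lies in $[0,\gamma\lambda_1]$. Write $y=ze_i+(1-z)y'$ with $y'_i=0$, and condition on $y'$. Then $z=y_i$ has density proportional to $(1-z)^{r-2}e^\varphi$, and $d\varphi/dz\le\gamma\lambda_1$. Integrating the derivative of $z(1-z)^{r-1}e^\varphi$ over $[0,1]$ gives
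\[
0=\E\Big[1-rz+z(1-z)\frac{d\varphi}{dz}\Big]\le1-(r-\gamma\lambda_1)\E z.
\]
If $\lambda_1\le l$, then $\gamma\lambda_1\le r/2$ and so $\E[y_i\mid\lambda]\le2/r$. In this case $\norm{\E[cc^\dag\mid\lambda]}\le2(1+\gamma)/r\le6\theta$.

By Lemma~\ref{lem:heat}, the information in \eqref{eq:cond} is at most $12\theta s$ conditioned on any such $\lambda$. It is at most $s$ conditioned on any other $\lambda$. Together with \eqref{eq:tail}, this gives $\chi(\sigma)\le16\theta s$.
\end{proof}

\subsection{The next sample}

The idea is to build $\Omega(\theta^{-2})$ registers that are exactly independent of one another, although each is biased towards $v$.

\begin{proof}[Proof of Lemma~\ref{lem:next}]
Let $t=\lfloor1/(4\theta^2)\rfloor\ge1/(8\theta^2)$, and let $\lambda$ have the law of the partition measured on $(I/r)^{\otimes t}$. Let $U$ be an independent Haar-random unitary, and put $v=Ue_1$. Consider the state $\E[\sigma_v\otimes\Gamma_{\lambda,U}]$ on $MS_1\cdots S_t$. Its marginal on $S_1\cdots S_t$ is $(I/r)^{\otimes t}$ by Fact~\ref{fact:sw}. Therefore
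\[
t\,I(M;S_1)\le I(M;S_1\cdots S_t)\le I(M;U)=\chi(\sigma).
\]

Breaking ties at random turns a uniformly random word into a uniformly random permutation, whose increasing subsequences are weakly increasing in the word. By the Erd\H os--Szekeres theorem, the longest increasing and decreasing subsequences of a permutation have total length at least $2\sqrt t$. By symmetry, $\E\lambda_1\ge\sqrt t$.

Given $v$, the state of $S_1$ is $(1-\theta')I/r+\theta'vv^\dag$, where
\[
\theta'=\frac{\E\lambda_1/t-1/r}{1-1/r}\ge2\theta-\frac1r\ge\theta.
\]
A depolarizing channel on $S_1$ turns this state into $\rho_v$. Hence $I(M;S)\le I(M;S_1)\le8\theta^2\chi(\sigma)$.
\end{proof}

\section{Tests Built from Samples}\label{sec:tests}

This section proves Lemma~\ref{lem:variance}. A \emph{pair} is a vector $\xi=\psi\otimes\psi'$, where $\psi,\psi'$ are independent Haar-random unit vectors in $\C^N$. A matrix-valued function of independent pairs $\xi_1,\xi_2,\dots$ is a \emph{$q$-copy function} if it has the form
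\[
F=(I\otimes\bra\Psi)\,\widehat F\,(I\otimes\ket\Psi),\qquad\Psi=\bigotimes_a\xi_a^{\otimes q},\qquad\norm{\widehat F}\le1,
\]
for a fixed operator $\widehat F$. By using disjoint copies, one sees that the product of a $q$-copy function and a $q'$-copy function is a $(q+q')$-copy function.

\subsection{One pair}

\begin{lemma}\label{lem:poincare}
Let $F$ be a $q$-copy function of one pair, with values in matrices of any size, and let $F'=F-\E F$. Then $\norm{\E F'^\dag F'}$ and $\norm{\E F'F'^\dag}$ are at most $8q^2/N$.
\end{lemma}

\begin{proof}
The vector $\Psi=\xi^{\otimes q}$ lies in the tensor product $\mathcal K$ of two symmetric subspaces, and $\E\ket\Psi\bra\Psi=I/d$ on $\mathcal K$, where $d=\dim\mathcal K$. We may compress $\widehat F$ to this space.

For a Hermitian operator $E$ on $\mathcal K$, the gradient of $\bra\Psi E\ket\Psi$ along either sphere has length at most $2q\norm{E\Psi}$. The Laplacian on $S^{2N-1}\times S^{2N-1}$ has spectral gap $2N-1\ge N$, so
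\[
\operatorname{Var}\bra\Psi E\ket\Psi\le\frac{8q^2}{N}\cdot\frac{\tr(E^\dag E)}{d}.
\]
The same bound holds for arbitrary $E$, by adding the bounds for its Hermitian and anti-Hermitian parts.

Write $\widehat F=\sum_jF_j\otimes E_j$ with $\tr(E_j^\dag E_k)/d=\delta_{jk}$. The covariance matrix of the scalars $\bra\Psi E_j\ket\Psi$ has norm at most $8q^2/N$. Thus
\[
\E F'^\dag F'\le\frac{8q^2}{N}\sum_jF_j^\dag F_j=\frac{8q^2}{N}\cdot\frac{\tr_{\mathcal K}(\widehat F^\dag\widehat F)}{d}\le\frac{8q^2}{N}I.
\]
For the other order, apply this to $F^\dag$.
\end{proof}

\subsection{Many pairs}

To gain a small factor from several pairs at once, we use completely bounded forms. Let $u$ be an $\ell$-linear form on a matrix algebra $\mathfrak M$. Its amplifications are the multilinear maps given by
\[
u(X_1\otimes E_1,\dots,X_\ell\otimes E_\ell)=u(E_1,\dots,E_\ell)\,X_1\cdots X_\ell,
\]
where the $X_j$ are square matrices of a common size. The supremum of their norms over all sizes is denoted by $\norm u_{\rm cb}$.

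\begin{theorem}[Christensen and Sinclair \cite{CS87}]\label{thm:cs}
If $\norm u_{\rm cb}\le\delta$, then there are $*$-representations $\pi_1,\dots,\pi_\ell$ of $\mathfrak M$ and operators $V_0,\dots,V_\ell$ with $\prod_j\norm{V_j}\le\delta$ such that
\[
u(E_1,\dots,E_\ell)=V_0\pi_1(E_1)V_1\cdots\pi_\ell(E_\ell)V_\ell.
\]
\end{theorem}

Conversely, such a representation bounds every amplification by $\delta$. Taking tensor products of the representations gives
\begin{equation}\label{eq:tensor}
\Big\lVert\bigotimes_au_a\Big\rVert_{\rm cb}\le\prod_a\norm{u_a}_{\rm cb}.
\end{equation}

\begin{lemma}\label{lem:sum}
Let $H_1,\dots,H_{r'}$ be Hermitian $T$-copy functions of $\xi_1,\dots,\xi_{r'}$ that act on $s$ qubits. Suppose that, for each $a$, averaging $H_a$ over $\xi_a$ alone gives zero. If $\sqrt N\ge18r'sT$, then
\[
\E\Big\lVert\sum_aH_a^2\Big\rVert\le2s.
\]
\end{lemma}

\begin{proof}
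Let $\ell=2s$. For operators $E_j$ on $T$ copies of one pair, put $e_j=\bra{\xi^{\otimes T}}E_j\ket{\xi^{\otimes T}}$. Define the forms
\[
u^{(0)}=\E[e_1\cdots e_\ell],\qquad
u^{(i)}=\E[e_1\cdots e_{i-1}(e_i-\E e_i)e_{i+1}\cdots e_\ell]\quad(1\le i\le\ell).
\]
Clearly $\norm{u^{(0)}}_{\rm cb}\le1$. On inputs of norm at most one, an amplification of $u^{(i)}$ has the form $\E[XF'Y]$, where $X,F,Y$ are $\ell T$-copy functions and a prime denotes subtraction of the mean. We have $\E[XF'Y]=\E[X'F'Y]+(\E X)\E[F'Y]$ and $\norm{F'}\le2$. The operator Cauchy--Schwarz inequality and Lemma~\ref{lem:poincare} give
\[
\norm{\E[XF'Y]}\le2\norm{\E X'X'^\dag}^{1/2}+\norm{\E F'F'^\dag}^{1/2}\le\frac{3\sqrt8\,\ell T}{\sqrt N}\le\frac1{r'}.
\]
Thus $\norm{u^{(i)}}_{\rm cb}\le1/r'$ for $i\ge1$.

Consider a word $H_{a_1}H_{a_1}\cdots H_{a_s}H_{a_s}$ with $q$ distinct indices. For each pair $\xi_a$, take $u_a=u^{(i)}$, where $i$ is the first position at which $H_a$ occurs, or $i=0$ if it does not occur. Subtracting from $H_a$ its average over $\xi_a$ leaves it unchanged. So the expectation of the word is the amplification of $\bigotimes_au_a$ evaluated at $(\widehat H_{a_1},\widehat H_{a_1},\dots,\widehat H_{a_s},\widehat H_{a_s})$. By \eqref{eq:tensor}, its norm is at most $(r')^{-q}$.

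Group the sequences $(a_1,\dots,a_s)$ by their pattern of equalities. There are at most $s^s$ patterns, and a pattern with $q$ classes contains at most $(r')^q$ sequences. Hence
\[
\Big(\E\Big\lVert\sum_aH_a^2\Big\rVert\Big)^s\le\E\tr\Big(\sum_aH_a^2\Big)^s\le2^ss^s.\qedhere
\]
\end{proof}

\subsection{Variance of a test}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
The case $T=0$ is trivial. Let $\psi_1,\dots,\psi_r$ be independent Haar-random unit vectors in $\C^N$. Let $\Pi$ project onto their span, and let $f_1,\dots,f_r$ be their Gram--Schmidt orthonormalization. For a random Hermitian operator $X$ on $M$, define the seminorm $|X|=(\E\tr\tau_\Pi X^2)^{1/2}$. Write $A_v=A[\rho_{\Pi,v}]$, and let $\mathcal V$ be the quantity to be bounded.

Take independent unit vectors $v,v'$ in the range of $\Pi$, and a uniformly random unit vector $w$ in that range orthogonal to both. Given $\Pi$, each of $(v,w)$ and $(v',w)$ has the law of $(f_1,f_2)$. By the triangle inequality,
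\begin{equation}\label{eq:pair}
2\mathcal V=|A_v-A_{v'}|^2\le4|A_{f_1}-A_{f_2}|^2.
\end{equation}

Next we replace the orthonormal vectors by the independent ones. Put
\[
\widetilde\rho_a=\frac{1-\theta}{r}\sum_{b=1}^r\psi_b\psi_b^\dag+\theta\psi_a\psi_a^\dag.
\]
The distance $\norm{f_bf_b^\dag-\psi_b\psi_b^\dag}_1$ is twice the length of the projection of $\psi_b$ onto the span of its predecessors. Its expectation is at most $2\sqrt{r/N}$. Since $\norm{A[\rho]-A[\rho']}\le\min\{1,T\norm{\rho-\rho'}_1\}$, we get
\begin{equation}\label{eq:gs}
|A_{f_a}-A[\widetilde\rho_a]|^2\le2T\sqrt{r/N}\le2/r.
\end{equation}

Let $r'=\lfloor r/2\rfloor$, $\xi_a=\psi_{2a-1}\otimes\psi_{2a}$, and $H_a=A[\widetilde\rho_{2a-1}]-A[\widetilde\rho_{2a}]$. If $r$ is odd, we condition on $\psi_r$ when applying Lemma~\ref{lem:sum}. A fixed channel prepares $\widetilde\rho_a^{\otimes T}$ from $T$ copies of every $\psi_b$, by selecting copies at random. Thus $H_a$ is a $T$-copy function, with $\widehat H_a$ a difference of two operators between $0$ and $I$. Exchanging $\psi_{2a-1}$ and $\psi_{2a}$ negates $H_a$, so its average over $\xi_a$ is zero. Since $r\ge100$, we also have $\sqrt N\ge10rsT\ge18r'sT$.

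Permuting the vectors $\psi_b$ does not change $\tau_\Pi$, so all the $|H_a|$ are equal. Lemma~\ref{lem:sum} gives $|H_1|^2\le2s/r'\le6s/r$. By \eqref{eq:pair} and \eqref{eq:gs},
\[
\mathcal V\le2\cdot3\Big(\frac{6s}r+\frac2r+\frac2r\Big)\le\frac{60s}{r}.\qedhere
\]
\end{proof}

\section{Sample-Space Lower Bounds}\label{sec:lower}

\subsection{Detecting a spike}

\begin{theorem}\label{thm:spike}
Let $1/r\le\theta\le1/100$ and $N\ge r$. Suppose that a one-pass algorithm with $n$ samples and space $s$ accepts $\rho_\Pi$ and $\rho_{\Pi,v}$ with probabilities that, averaged over $\Pi$ and $v$, differ by at least $1/3$. Then
\[
n=\Omega\big(\min\{\theta^{-3}/s,\ \theta^{-5/2}/\sqrt s\}\big).
\]
If $N\ge r^9$, then $ns=\Omega(\theta^{-3})$.
\end{theorem}

\begin{proof}
Cut the stream into $B=\lceil n/m\rceil$ blocks of length $m$, the last possibly shorter. For $0\le b\le B$, define stream $b$ as follows. All blocks use the same $\Pi$. Each of the first $b$ blocks consists of copies of $\rho_{\Pi,v}$ with its own independent $v$, and the remaining blocks share one further $v$. Let $p_b$ be the acceptance probability on stream $b$, and let $p_*$ be that on $\rho_\Pi^{\otimes n}$. By assumption, $|p_0-p_*|\ge1/3$.

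\emph{Stream $B$ against no spike.} Fix $\Pi$ and restrict the samples to its range. Let $\omega_t$ and $\nu_t$ be the average memory states after $t$ steps on stream $B$ and on copies of $I/r$, respectively. Let $v$ be the spike of the block containing sample $t+1$. At the start of that block, the memory is independent of $v$. So the memory after $t$ steps is $\sigma_v=\Lambda(\rho_v^{\otimes j})$ for some channel $\Lambda$ and some $j<m$. By data processing and Lemmas~\ref{lem:block} and~\ref{lem:next},
\begin{align*}
D(\omega_{t+1}\|\nu_{t+1})&\le D\big(\E_v[\sigma_v\otimes\rho_v]\,\big\|\,\nu_t\otimes I/r\big)\\
&=D(\omega_t\|\nu_t)+I(M;S)\le D(\omega_t\|\nu_t)+128\theta^3s.
\end{align*}
Sum over $t$, apply Pinsker's inequality, and average over $\Pi$. This gives $|p_B-p_*|\le8\sqrt{n\theta^3s}$.

\emph{Consecutive streams.} Streams $B-1$ and $B$ are identical, so let $1\le b<B$. Let $\sigma_{\Pi,v}$ be the memory after block $b$ when that block has spike $v$, averaged over the independent spikes of the earlier blocks. Put $\tau_\Pi=\E_v\sigma_{\Pi,v}$. Let $A$ be the acceptance operator of the rest of the algorithm, which acts on $M$ and $T=n-bm$ samples. Set $H=A[\rho_{\Pi,v}]-\E_{v'}A[\rho_{\Pi,v'}]$. Then $\norm H\le1$ and
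\[
p_{b-1}-p_b=\E\tr\big(A[\rho_{\Pi,v}](\sigma_{\Pi,v}-\tau_\Pi)\big)=\E\tr\big(H(\sigma_{\Pi,v}-\tau_\Pi)\big).
\]
Let $Z=\sqrt{\sigma_{\Pi,v}}-\sqrt{\tau_\Pi}$, so that $\sigma_{\Pi,v}-\tau_\Pi=Z^2+Z\sqrt{\tau_\Pi}+\sqrt{\tau_\Pi}Z$. By \eqref{eq:hellinger} and Lemma~\ref{lem:block}, $\E\norm Z_2^2\le16\theta s$. If $\mathcal V$ is an upper bound on $\E\tr(\tau_\Pi H^2)$ for all $b$, the Cauchy--Schwarz inequality gives
\[
|p_{b-1}-p_b|\le16\theta s+8\sqrt{\theta s\mathcal V}.
\]

Since $B-1\le n/m$, we conclude that
\begin{equation}\label{eq:final}
\frac13\le8\sqrt{n\theta^3s}+\frac nm\Big(16\theta s+8\sqrt{\theta s\mathcal V}\Big).
\end{equation}
We can always take $\mathcal V=1$, and $m=\Theta(\theta^{-2})$ then gives the first claim.

Now let $N\ge r^9$. If $ns>r^3\ge\theta^{-3}$, there is nothing to prove. Otherwise $N\ge r^3s^2T^2$, and Lemma~\ref{lem:variance} allows $\mathcal V=60s/r\le60\theta s$. The right side of \eqref{eq:final} is then $8\sqrt{n\theta^3s}+O(n\theta^3s)$, which forces $n\theta^3s=\Omega(1)$.
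\end{proof}

\subsection{R\'enyi entropy}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\theta=e^{3\varepsilon}r^{1/\alpha-1}$, which lies in $[1/r,1/100]$ for large $r$. Both $\rho_\Pi$ and $\rho_{\Pi,v}$ have rank $r$, and $S_\alpha(\rho_\Pi)=\ln r$. Since $\norm{\rho_{\Pi,v}}\ge\theta$,
\[
S_\alpha(\rho_{\Pi,v})\le\frac{\ln(1/\theta)}{1-1/\alpha}\le\ln r-3\varepsilon.
\]
An estimator with error $\varepsilon$ therefore distinguishes the two states with advantage at least $1/3$. Both claims follow from Theorem~\ref{thm:spike}, where for the second we use $\theta s=O(1)$.
\end{proof}

\section{R\'enyi Entropy Estimator}\label{sec:upper}

Let $\mu_i$ be the eigenvalues of $\rho$, and let $W(x)=\sum_{i:\mu_i\ge x}\mu_i$ be the mass above $x$. We estimate $W$ on a geometric grid and then sum. Throughout, $\eta\in(0,1/10]$ is a constant. As $r$ is only an upper bound on the rank, we may assume that it is large.

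\subsection{Testing many registers with one stream}

Let $x\in(0,1]$ and $\delta\in(0,1/4]$. Phase estimation of $e^{-i\rho}$ (see \cite[Section~5.2]{NC10}) gives a two-outcome instrument $\mathcal T$ whose Kraus operators are functions of $\rho$. It accepts eigenvalues at least $(1+\eta)x$ with probability at least $1-\delta$, and eigenvalues below $x$ with probability at most $\delta$. The circuit prepares control qubits, applies controlled evolutions of total time $t=\Theta(1/(\eta x\delta))$, and then measures the controls in the Fourier basis.

\begin{lemma}\label{lem:shared}
Suppose $k\max\{x,\norm\rho\}\le2$. There is a one-pass test on $k$ registers of dimension $N$ that uses $O(1/(\eta^2x^2\delta^3))$ samples and $O(k\log t)$ further qubits, outputs one bit per register, and has the following properties.
\begin{enumerate}
\item For every joint input state and every $j$, the output on register $j$ and its bit is within $\delta$ in trace norm of $\mathcal T$ applied to the input marginal of register $j$.
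\item If the bits are ignored, the test maps $\rho^{\otimes k}$ to itself.
\end{enumerate}
\end{lemma}

\begin{proof}
Run $k$ copies of the circuit for $\mathcal T$ in parallel, and divide the evolutions into steps of length $\Delta\le x$, where $1/\Delta$ is an integer. In each step, take one sample $S$ and apply the controlled partial swap $e^{-i\Delta\,\mathrm{SWAP}}$ between $S$ and each of the $k$ registers in turn. Then discard $S$.

When the controls are traced out, the registers and samples undergo a mixture of products of partial swaps. These commute with tensor powers of $\rho$, which proves the second property.

For the first, call a register with its controls a \emph{unit}. Suppose that unit $i$ interacts with $S$ in a state $\omega\otimes\rho$, where $\omega$ may involve other units. If $P$ is the active control projector, the result is
\[
\omega\otimes\rho-i\Delta[P\otimes\mathrm{SWAP},\omega\otimes\rho]+O(\Delta^2)
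\]
in trace norm. Tracing out $S$ gives the ideal controlled evolution up to $O(\Delta^2)$, as in \cite{LMR14,KLL17}. Tracing out unit $i$ instead turns the commutator into $[\omega',\rho_S]$, where $\omega'$ is obtained from $P\omega$ by tracing out the controls of unit $i$ and renaming its register $S$. This has trace norm at most $2\norm\rho$. So the other units and $S$ remain within $O(\Delta\norm\rho+\Delta^2)$ of their previous product state.

By induction and contractivity, when $S$ reaches unit $j$, their joint state is $\omega_j\otimes\rho+E$ with
\[
\norm E_1=O\big(k\Delta(\norm\rho+\Delta)\big)=O(\Delta).
\]
Here $\tr_SE=0$, because unit $j$ has not yet been touched in this step. Its interaction with $S$ is $O(\Delta)$-close to the identity, so $E$ contributes only $O(\Delta^2)$ to its new marginal. Later interactions in the step do not affect that marginal. The total error over $t/\Delta$ steps is $O(t\Delta)$, and we take $\Delta$ to be a small constant times $\delta/t$.
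\end{proof}

\subsection{Estimating the mass above a threshold}

\begin{algorithm}[ht]
\caption{$\texttt{mass}(x,w,K)$}\label{alg:mass}
\begin{algorithmic}[1]
\State $Y_0\gets\lceil9\eta^{-2}\ln r\rceil$, \ $L\gets\lceil8Y_0(1/\eta+1/(Kw))\rceil$, \ $J\gets\lceil\log_2(KL)\rceil$, \ $\delta\gets\eta/(2J)$.
\For{each $k\in\{1,2,4,\dots\}$ with $k\le K$}
\State $Y_k\gets0$.
\For{$L$ independent trials}
\State Store $k$ fresh samples, and apply the test of Lemma~\ref{lem:shared} to them $J$ times.
\State If some register is accepted all $J$ times, increase $Y_k$ by one.
\EndFor
\EndFor
\State \Return the largest $Y_k/(Lk)$ with $Y_k\ge Y_0$, or $0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mass}
Suppose $x,w\ge r^{-O(1)}$, $x\le1$, and $K\max\{x,\norm\rho\}\le2$. Algorithm~\ref{alg:mass} uses space $O(K\log N)$ and $\widetilde O\big(x^{-2}(1+1/(Kw))\big)$ samples. Put $W_+=W((1+\eta)x)$. With probability at least $1-1/r$, its output $\widehat W$ satisfies
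\[
\widehat W\le(1+6\eta)W(x),\qquad\text{and}\qquad\widehat W\ge(1-4\eta)W_+\ \text{ if }W_+\ge w.
\]
\end{lemma}

\begin{proof}
The costs follow from Lemma~\ref{lem:shared} and $J=O(\log r)$. Let $p_k$ be the probability that a trial increases $Y_k$.

Fix a register, and let $a_i$ be the probability that it passes the first $i$ tests. Its unconditional state is $\rho$ before every test. Hence the part of its state that has passed $i$ tests has weight at most $W(x)$ on eigenvalues at least $x$. The first property of Lemma~\ref{lem:shared} gives $a_{i+1}\le W(x)+2\delta a_i$, so $a_J\le W(x)/(1-\eta)+2^{-J}$.

In the other direction, view $\rho^{\otimes k}$ as a mixture of products of eigenvectors. With probability $1-(1-W_+)^k$, some register starts with eigenvalue at least $(1+\eta)x$. By the first property again, that register passes all tests with probability at least $1-2J\delta=1-\eta$. Therefore
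\[
(1-\eta)\big(1-(1-W_+)^k\big)\le p_k\le\frac{kW(x)}{1-\eta}+\frac1L.
\]

By the Chernoff bound, with probability at least $1-1/r$ we have $|Y_k-Lp_k|\le\eta Lp_k+\eta Y_0$ for all $k$. Assume this holds. If $Y_k\ge Y_0$, then $\eta Y_0\ge2$ gives
\[
Y_k\le\frac{1+\eta}{1-\eta}LkW(x)+2\eta Y_k,
\]
which implies the upper bound on $\widehat W$.

Suppose $W_+\ge w$. Take the largest available $k$ with $kW_+\le\eta$, or $k=1$ if there is none. Then $p_k\ge(1-\eta)^2kW_+$. Also $kW_+\ge\min\{\eta,Kw\}/2$, so $LkW_+\ge4Y_0$. It follows that $Y_k\ge(1-4\eta)LkW_+\ge Y_0$.
\end{proof}

\subsection{The estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\theta=r^{1/\alpha-1}$ and $x_j=(1+\eta)^{-j}$ for $j\in\mathbb Z$. We make $O(\log r)$ calls to Algorithm~\ref{alg:mass}, so with probability at least $2/3$ all of them meet the guarantee of Lemma~\ref{lem:mass}.

\emph{Phase 1: the largest eigenvalue.} For $j=1,2,\dots$, call $\texttt{mass}(x_j,x_j,\min\{K,\lfloor1/x_j\rfloor\})$. Stop at the first index $j_0$ for which the output is nonzero or $x_{j_0}\le\theta$, and let $b=x_{j_0}$.

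An output of zero at index $j$ implies $W(x_{j-1})<x_j$, and so $\norm\rho<x_{j-1}$. Thus $\norm\rho\le x_{j-2}\le2x_j$ whenever index $j$ is reached, as Lemma~\ref{lem:mass} requires. A nonzero output implies $\norm\rho\ge x_j$. Hence
\[
b\le\max\{\norm\rho,\theta\}\le(1+\eta)^2b.
\]
This phase uses $\widetilde O(\theta^{-2}+\theta^{-3}/K)$ samples. If $\alpha=\infty$, then $\theta=1/r\le\norm\rho$, and $-\ln b$ is the desired estimate for small enough $\eta$.

\emph{Phase 2: the power sum.} Let $\alpha<\infty$ and $P=\tr(\rho^\alpha)$. Then $P\ge\max\{\norm\rho^\alpha,r^{1-\alpha}\}\ge b^\alpha$. Let $j_1$ be the first index with $x_{j_1}^{\alpha-1}\le\eta b^\alpha$. We have $x_{j_1}=\Omega(1/r)$, so the set $\mathcal J=\{j_0-1,\dots,j_1\}$ has $O(\log r)$ elements. Put
\[
K'=\min\{K,\lfloor1/b\rfloor\},\qquad\beta_j=x_j^{\alpha-1}-x_{j+1}^{\alpha-1},\qquad w_j=\frac{\eta b^\alpha}{|\mathcal J|\,x_j^{\alpha-1}},
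\]
and compute
\[
\widehat P=\sum_{j\in\mathcal J}\beta_j\cdot\texttt{mass}(x_j,w_j,K').
\]
These calls satisfy $K'\max\{x_j,\norm\rho\}\le2$.

By telescoping, $\sum_{j\in\mathbb Z}\beta_jW(x_j)=\sum_i\mu_i\widetilde\mu_i^{\alpha-1}$, where $\widetilde\mu_i$ is $\mu_i$ rounded down to the grid. This sum lies between $(1+\eta)^{1-\alpha}P$ and $P$. Hence $\widehat P\le(1+6\eta)P$.

Shifting the index gives $\sum_{j\in\mathbb Z}\beta_jW(x_{j-1})\ge(1+\eta)^{2-2\alpha}P$. In this sum, the terms with $j<j_0-1$ vanish, and the terms with $j>j_1$ total at most $\eta b^\alpha$. The terms with $j\in\mathcal J$ and $W(x_{j-1})<w_j$ also total at most $\eta b^\alpha$. Therefore
\[
\widehat P\ge(1-4\eta)\big((1+\eta)^{2-2\alpha}-2\eta\big)P.
\]
For small enough $\eta=\eta(\alpha,\varepsilon)$, the output $\ln(\widehat P)/(1-\alpha)$ is within $\varepsilon$ of $S_\alpha(\rho)$. It suffices to keep the running sum to $O(\log r)$ bits.

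The call at $x=x_j$ uses $\widetilde O\big(x^{-2}+x^{\alpha-3}/(K'b^\alpha)\big)$ samples, and $x^{-2}=O(r^2)$. If $\alpha<3$, the second term is largest at $x_{j_1}$, where it is at most $x_{j_1}^{-2}=O(r^2)$. If $\alpha\ge3$, then $x\le2b$ bounds it by $O(b^{-3}/K')=O(\theta^{-3}/K+\theta^{-2})$. Since $\theta\ge1/r$, the two phases together use $\widetilde O(r^2+r^{3-3/\alpha}/K)$ samples.
\end{proof}

\end{document}
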